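# Tight Bounds for Present-Biased Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A present-biased agent builds a solution of an optimization problem one element at a time, scaling all future costs by a factor $\beta$ whenever it makes a choice. Fomin, Fraigniaud, and Golovach (2021) bounded the ratio between the outcome of this process and the optimum $\mathrm{opt}$. We sharpen their bounds in two settings. First, for maximization with overestimation ($\beta>1$), we show that the worst-case ratio of the agent they define is exactly $\beta$, where the earlier bound was $O(\mathrm{opt}/\log\mathrm{opt})$. We also find the exact worst case for an agent that is free to order its actions. Second, for $d$-hitting set with $\beta<1$, we replace the bound $d!\,(\mathrm{opt}/\beta)^d$ by $\Theta(\mathrm{opt}^{d-2})$, which is tight for every $d\ge2$. For $d\ge3$, we determine the leading coefficient within a factor of 6, for all $d$ and $\beta$. Approximate evaluation of plans raises the exponent to exactly $d-1$. For vertex cover and $d$-set cover, the ratios are at most $1+1/\beta$ and $d$.

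## 1 Introduction

People often weigh an effort due today differently from the same effort due tomorrow. Akerlof [1] modeled this *present bias* by a constant factor separating immediate costs from later ones, and showed that it suffices to produce procrastination. Kleinberg and Oren [14] placed such an agent in a weighted *task graph*. They studied its *cost ratio*, which compares the path it follows with an optimal path.

Fomin, Fraigniaud, and Golovach [7] asked how this ratio depends on the optimization problem being solved. As an example, consider a student who must meet a list of degree requirements, each of which can be met by any one of $d$ courses. Every term, she draws up a plan and takes its easiest course, discounting the work needed for the others. She may abandon a good plan for a slightly worse one that begins with an easier course, and she may do so many times. Her task is an instance of *$d$-hitting set*, and her behavior is described in [7] as follows.

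**Minimization scenario.** The agent evaluates a feasible solution by counting its lightest element in full, and multiplying the other weights by $\beta$. It selects the lightest element of a solution of minimum value, and plans again for what remains.

For $\beta<1$, the student's cost ratio is at most $d!\,(\mathrm{opt}/\beta)^d$ [7, Theorem 8]. No lower bound accompanies this result. In particular, it leaves open whether the ratio can grow with $\mathrm{opt}$ at all.

**Question 1.** *How does the worst-case cost ratio of hitting and covering problems grow with $\mathrm{opt}$?*

**Maximization scenario.** The agent counts the heaviest element of a solution in full, and multiplies the other weights by $\beta$. It selects the heaviest element of a solution of maximum value, and plans again.

In [7], the cost ratio is bounded by a constant for minimization with $\beta>1$, and for maximization with $\beta<1$. For maximization with $\beta>1$, the bound is $(1+\log\beta)\,\mathrm{opt}/\log\mathrm{opt}$ [7, Theorem 5 and Corollary 1].

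**Question 2.** *What is the exact price of overestimation in maximization problems?*

### 1.1 Our Results

Table 1 summarizes our answers.

| Task | Upper bound in [7] | New upper bound | Lower bound | Theorem |
|---|---|---|---|---|
| maximization, $\beta>1$ | $(1+\log\beta)\frac{\mathrm{opt}}{\log\mathrm{opt}}$ | $\beta$ | $\beta$ | 1 |
| same, free order | $(1+\log\beta)\frac{\mathrm{opt}}{\log\mathrm{opt}}$ | $(\log\beta+o(1))\frac{\mathrm{opt}}{\log\mathrm{opt}}$ | matching | 2 |
| $d$-set cover | $d\cdot\mathrm{opt}$ | $d$ | $d-(d-1)\beta$ | 3 |
| $d$-hitting set, $d\ge3$ | $d!\,(\mathrm{opt}/\beta)^d$ | $(\Lambda+o(1))\,\mathrm{opt}^{d-2}$ | $(\lambda-o(1))\,\mathrm{opt}^{d-2}$ | 4, 5 |
| vertex cover | $2(\mathrm{opt}/\beta)^2$ | $\min\{1+\frac1\beta,\frac1{\beta^2}\}$ | $\max\{\frac1\beta,1+\frac1\beta-3\beta\}$ | 6 |
| $d$-hitting set, $\alpha>1$ | $\alpha\,d!\,(\alpha\,\mathrm{opt}/\beta)^d$ | $O(\mathrm{opt}^{d-1})$ | $\Omega(\mathrm{opt}^{d-1})$ | 7 |

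*Table 1: Worst-case cost ratios. In the last four rows, $\beta<1$. The explicit constants $\lambda$ and $\Lambda$ depend on $d$ and $\beta$, and satisfy $\lambda\le\Lambda<6\lambda$. Constant lower bounds are suprema over instances.*

**Maximization & overestimation.** In the maximization scenario, the agent loses less than the weight of one element of an optimal solution, and its cost ratio is at most $\beta$. This may appear to contradict the exponential lower bound of [7, Theorem 6]. That lower bound, however, is proved for a different agent, which may start with any element of its plan. We determine the exact worst case for both agents.

**Covering & hitting.** Our main result is that the worst-case cost ratio for $d$-hitting set is $\Theta(\mathrm{opt}^{d-2})$, for all fixed $d\ge2$ and $\beta<1$. The quotient $\Lambda/\lambda$ of our two leading coefficients tends to 1 as $d$ grows. For instance, when $d=3$ and $\beta=1/2$, the worst case lies asymptotically between $0.125\,\mathrm{opt}$ and $0.323\,\mathrm{opt}$, whereas the earlier bound is $48\,\mathrm{opt}^3$. Vertex cover and $d$-set cover have constant cost ratios.

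The proof rests on an inequality valid for all minimization problems (Lemma 3). It charges the entire loss of the agent to steps at which the plan has exactly one element below some weight threshold. For hitting set, we count these steps with a set-pair inequality.

**Approximated evaluations.** If the agent finds its plans only within a factor $\alpha>1$ of the best, the worst-case ratio for $d$-hitting set becomes $\Theta(\mathrm{opt}^{d-1})$. Thus any fixed evaluation error can cost a further factor of order $\mathrm{opt}$.

### 1.2 Related Work

The closest work is [7]. From it we take the model, Lemma 1, the use of private sets, and the constructions underlying the lower bounds in Theorems 2 and 3. We know of no later improvement of the bounds of [7] listed in Table 1.

Most research following Kleinberg and Oren [14] concerns general task graphs. Tang et al. [17] bounded the cost ratio in terms of excluded minors. Gravin et al. [10] let the bias vary at random, and Kleinberg, Oren, and Raghavan [15] studied agents who anticipate their own bias. Another line of work helps the agent by modifying its task. It includes the papers of Albers and Kraft [2], Fomin and Strømme [8], Halpern and Saraf [12], and Belova et al. [3, 4].

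The hitting set bound in [7] uses the sunflower lemma. We use instead the skew form of the inequality of Bollobás [5], proved by Frankl [9] and Kalai [13] following Lovász [16]. Applying set pairs to hitting sets is a classical idea; see, e.g., Gyárfás, Lehel, and Tuza [11]. Damaschke and Molokov [6] studied the union of the small minimal hitting sets of a hypergraph. Our instances in Theorem 5 are weighted versions of a type of construction familiar in that area, in which pendant elements are attached to subsets of a core. These works concern a fixed, unweighted hypergraph, whereas ours is weighted and changes after each choice of the agent.

## 2 Changes of plan under minimization problems

This section fixes the model, and proves two inequalities that hold for every minimization problem.

### 2.1 Model and Definitions

An instance $I$ consists of a finite ground set, positive integer weights $\omega$, and a nonempty family of nonempty *feasible* subsets that is closed under taking supersets. We write $c(S)=\sum_{x\in S}\omega(x)$ and $\mu(S)=\min_{x\in S}\omega(x)$. The minimum of $c$ over feasible sets is $\mathrm{opt}$. Fix $\beta\in(0,1)$, and put $\gamma=(1-\beta)/\beta$. The *biased cost* of $S$ is
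$$c_\beta(S)=\mu(S)+\beta\big(c(S)-\mu(S)\big)=\beta\big(c(S)+\gamma\,\mu(S)\big).$$
We call $c(S)+\gamma\mu(S)$ the *score* of $S$.

**Inconsistent planning.** Suppose that $x_1,\dots,x_{i-1}$ have been selected, and do not yet form a feasible set. A set of unselected elements is feasible for the residual instance $I_i$ if its union with $\{x_1,\dots,x_{i-1}\}$ is feasible for $I$. A *plan* for $I_i$ is an inclusion-minimal feasible set of $I_i$. The agent finds a plan $S_i$ of minimum biased cost, and selects a lightest element $x_i$ of $S_i$. Hence
$$c(S_i)+\gamma\,\omega(x_i)\le c(R)+\gamma\,\mu(R)\quad\text{for every plan $R$ for $I_i$.}\tag{1}$$
The agent stops at the first step $p$ for which $\{x_1,\dots,x_p\}$ is feasible. We set $\mathrm{cost}=\sum_{i=1}^p\omega(x_i)$ and $\varrho=\mathrm{cost}/\mathrm{opt}$.

Minimality of plans is called *avoiding superfluous choices* in [7], and is assumed there in the analysis of covering and hitting problems. Without it, the agent could select arbitrarily many light elements that hit or cover nothing. Our upper bounds hold however ties are broken. In lower bounds, we break ties against the agent.

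**Approximated evaluation.** For $\alpha\ge1$, an *$\alpha$-approximate* agent may use any plan whose biased cost is at most $\alpha$ times the minimum. Its cost ratio is denoted by $\varrho_\alpha$. Unless stated otherwise, $\alpha=1$.

Let $B_0$ be an optimal solution of $I$, and let $B_i=S_i\setminus\{x_i\}$ for $1\le i\le p$. Then $B_p=\varnothing$, and $B_{i-1}$ is a plan for $I_i$ for every $1\le i\le p$. For $i=1$, this holds because the weights are positive. For $i>1$, a feasible proper subset of $B_{i-1}$, together with $x_{i-1}$, would contradict the minimality of $S_{i-1}$.

**Lemma 1** ([7, Lemma 1]). *The plans of an $\alpha$-approximate agent satisfy $c(S_i)\le\alpha\,\mathrm{opt}/\beta$.*

*Proof.* An optimal solution $R$ of $I_i$ is a plan of cost at most $\mathrm{opt}$. Thus $\beta c(S_i)\le c_\beta(S_i)\le\alpha c_\beta(R)\le\alpha\,\mathrm{opt}$. ∎

### 2.2 The Cost of Changing Plans

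The first inequality limits what can be gained by replacing part of a plan.

**Lemma 2.** *Let $\varnothing\ne Z\subseteq S_i$, and suppose that $(S_i\setminus Z)\cup T$ is feasible for $I_i$. Then*
$$\beta\,c(Z)+(1-\beta)\,\omega(x_i)\le c(T).$$

*Proof.* Choose a plan $R\subseteq(S_i\setminus Z)\cup T$. Since $S_i$ is minimal, $R$ meets $T$, and so $\mu(R)\le c(T)$. By (1),
$$c(S_i)+\gamma\,\omega(x_i)\le c(S_i)-c(Z)+(1+\gamma)\,c(T).$$
Rearranging and multiplying by $\beta=1/(1+\gamma)$ gives the result. ∎

The second inequality accounts for the total loss of the agent. Define the *thresholds*
$$w_j=1+\lceil j/\gamma\rceil,\qquad j=1,2,\dots$$
They form a nondecreasing sequence, possibly with repetitions. For an integer $w\ge1$, the number of indices $j$ with $w_j\le w$ is
$$\varphi(w)=\lfloor\gamma(w-1)\rfloor .$$
By convention, let $\omega(x_0)=0$. An index $i\in\{0,\dots,p\}$ is a *$w$-gap* if $\omega(x_i)<w$ and every element of $B_i$ has weight at least $w$. Let $g(w)$ be the number of $w$-gaps. Note that $g(w)=1$ when $w$ exceeds all weights, since $p$ is then the only $w$-gap.

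**Lemma 3.** *For every minimization problem,*
$$\mathrm{cost}\le\mathrm{opt}+\sum_{j\ge1}\big(g(w_j)-1\big).$$

*Proof.* Applying (1) to $R=B_{i-1}$ gives
$$c(S_i)-c(B_{i-1})\le\gamma\big(\mu(B_{i-1})-1\big)-\gamma\big(\omega(x_i)-1\big).$$
The left-hand side is an integer, and $\lfloor s-t\rfloor\le\lfloor s\rfloor-\lfloor t\rfloor$ for all reals $s,t$. Therefore
$$\omega(x_i)+c(B_i)-c(B_{i-1})\le\varphi\big(\mu(B_{i-1})\big)-\varphi\big(\omega(x_i)\big).$$
For $0\le i\le p$, let $b_i(w)\in\{0,1\}$ indicate that all elements of $B_i$ have weight at least $w$. Let $e_i(w)\in\{0,1\}$ indicate that $\omega(x_i)\ge w$. Summing the last inequality over $i=1,\dots,p$ yields
$$\mathrm{cost}-\mathrm{opt}\le\sum_{j\ge1}\sum_{i=1}^p\big(b_{i-1}(w_j)-e_i(w_j)\big).$$
Since $x_i$ is lightest in $S_i$, we have $e_i(w)\le b_i(w)$. Hence $g(w)=\sum_{i=0}^p(b_i(w)-e_i(w))$. As $b_p(w)=1$ and $e_0(w)=0$, the inner sum above equals $g(w_j)-1$. ∎

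## 3 Maximization with overestimation

In this section, $\beta>1$ and the feasible sets are closed under taking subsets. Weights and residual instances are as before, and $\mathrm{opt}>0$ is the maximum weight of a feasible set. Let $\nu(S)$ be the largest weight in $S$, with $\nu(\varnothing)=0$. In the maximization scenario of [7], the agent finds a feasible set $S_i$ of $I_i$ maximizing
$$c_\beta(S)=\nu(S)+\beta\big(c(S)-\nu(S)\big)=\beta\,c(S)-(\beta-1)\,\nu(S),$$
and selects a heaviest element $x_i$ of $S_i$. It stops when $\{x_1,\dots,x_p\}$ is a maximal feasible set. The cost ratio is now $\mathrm{opt}/\mathrm{cost}$.

**Theorem 1.** *For every maximization problem, every $\beta>1$, and every optimal solution $S^*$,*
$$\mathrm{cost}\ge\mathrm{opt}-\Big(1-\frac1\beta\Big)\nu(S^*).$$
*In particular, the cost ratio is at most $\beta$. No smaller constant is valid.*

*Proof.* Let $\Phi_i$ be the maximum of $c_\beta$ over the feasible sets of $I_i$, so that $\Phi_{p+1}=0$. The set $B_i=S_i\setminus\{x_i\}$ is feasible for $I_{i+1}$, and $\nu(B_i)\le\omega(x_i)$. Since $\Phi_i=\omega(x_i)+\beta c(B_i)$, we get
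$$\Phi_{i+1}\ge c_\beta(B_i)\ge\beta\,c(B_i)-(\beta-1)\,\omega(x_i)=\Phi_i-\beta\,\omega(x_i).$$
Summing over $i$ gives
$$\beta\cdot\mathrm{cost}\ge\Phi_1\ge\beta\,\mathrm{opt}-(\beta-1)\,\nu(S^*)\ge\mathrm{opt}.$$

For tightness, consider maximum independent set on a star with $n$ leaves of weight 1, and a center of weight $\lfloor\beta(n-1)\rfloor$. The set of leaves has biased cost $1+\beta(n-1)$, so the agent selects the leaves. Its cost ratio tends to $\beta$ as $n$ grows. ∎

**Remark.** The proof of the exponential lower bound in [7, Theorem 6] evaluates a two-element solution by counting its *lighter* element in full. It therefore does not apply to the maximization scenario as defined. It applies to the agent that walks in the task graph, which is also the agent analyzed in the proof of [7, Theorem 5]. This *free-order* agent selects, at step $i$, a feasible element $x$ maximizing $\omega(x)+\beta\,\mathrm{opt}(I_i\setminus x)$, where $I_i\setminus x$ is the residual instance after selecting $x$.

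For a free-order agent with $\mathrm{cost}=n$, the bound of [7] is $\mathrm{opt}\le n\beta^n$. To state the exact bound, define $a_0=0$ and $a_{n+1}=1+\lfloor\beta a_n\rfloor$. By induction,
$$a_{n+t}\ge a_n+t\quad(n,t\ge0),\qquad\beta^{n-1}\le a_n\le\frac{\beta^n-1}{\beta-1}\quad(n\ge1).\tag{2}$$

**Theorem 2.** *Let $\beta>1$ and $n\ge1$. The largest optimum of an instance on which a free-order agent can obtain $\mathrm{cost}=n$ is exactly $a_n$. Consequently, its cost ratio is at most $(\log\beta+o(1))\,\mathrm{opt}/\log\mathrm{opt}$, and the coefficient $\log\beta$ is best possible.*

*Proof.* Let $O_i=\mathrm{opt}(I_i)$, and let $n_i=\omega(x_i)+\dots+\omega(x_p)$. We show $O_i\le a_{n_i}$ by backward induction, starting from $O_{p+1}=n_{p+1}=0$. The agent values any element of an optimal solution of $I_i$ at $O_i$ or more. Hence $O_i\le\omega(x_i)+\beta O_{i+1}$. Since $O_i$ is an integer,
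$$O_i\le\omega(x_i)+\lfloor\beta a_{n_{i+1}}\rfloor=a_{n_{i+1}+1}+\omega(x_i)-1\le a_{n_i}.$$

For the lower bound, we reweight the independent set instances of [7, Theorem 6]. The graph $G_n$ has a clique $u_1,\dots,u_n$ with $\omega(u_i)=a_i$, and pairwise nonadjacent vertices $v_1,\dots,v_{n-1}$ of weight 1. The vertices $v_j$ and $u_i$ are adjacent when $i>j$. The maximal independent sets are the sets $\{u_i,v_i,\dots,v_{n-1}\}$, of weight $a_i+n-i$. By (2), $\mathrm{opt}=a_n$.

For $n\ge2$, the agent values $u_i$ at
$$a_i+\beta(n-i)\le1+\beta(a_{i-1}+n-i)\le1+\beta a_{n-1}.$$
It values $v_j$ at $1+\beta\max_{i\le j}(a_i+n-i-1)\le1+\beta a_{n-1}$, with equality for $j=n-1$. So it may select $v_{n-1}$, which leaves $G_{n-1}$. By induction, it obtains $\mathrm{cost}=n$.

Finally, (2) gives $\mathrm{cost}\ge\log_\beta(1+(\beta-1)\mathrm{opt})$ on every instance, and $\mathrm{cost}\le1+\log_\beta\mathrm{opt}$ for this run on $G_n$. ∎

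## 4 Covering and hitting with sets of bounded size

We return to minimization with $\beta<1$, and to the notation of Section 2.

**The $d$-set cover problem.** The ground set is a weighted family of subsets of a universe $V$, each of size at most $d$. A subfamily is feasible if it covers $V$.

**Theorem 3.** *For $d$-set cover, $\varrho\le d$. The supremum of $\varrho$ is at least $d-(d-1)\beta$.*

*Proof.* For each $v\in V$, fix a set $Y_v\in B_0$ containing $v$. Let $N_i$ consist of the points first covered at step $i$. Lemma 2 applies with $Z=\{x_i\}$ and $T=\{Y_v:v\in N_i\}$, and gives $\omega(x_i)\le\sum_{v\in N_i}\omega(Y_v)$. The sets $N_i$ partition $V$, so $\mathrm{cost}\le\sum_{v\in V}\omega(Y_v)\le d\cdot\mathrm{opt}$.

For the lower bound, we adapt the instance $I_{SC}^{(d)}$ of [7]. Take the intervals $\{i,\dots,d\}$, $1\le i\le d$, each with a large weight $W$. Add the singletons $\{1\},\dots,\{d-1\}$, each with weight $a=\lceil(1-\beta)W\rceil-1$. When $\{i,\dots,d\}$ remains uncovered and $i<d$, the best plan consists of $\{i\}$ and $\{i+1,\dots,d\}$, because $a+\beta W<W$. Thus $\mathrm{cost}=(d-1)a+W$, while $\mathrm{opt}=W$. Let $W\to\infty$. ∎

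**The $d$-hitting set problem.** We are given a family $\Sigma$ of nonempty subsets of a weighted ground set, each of size at most $d$. A set is feasible if it meets every member of $\Sigma$. We use the following form of the skew Bollobás inequality. It follows from the form with exact sizes by padding each set with new elements.

**Lemma 4** (Frankl [9], Kalai [13]). *Let $(P_1,Q_1),\dots,(P_m,Q_m)$ be pairs of sets with $|P_i|\le a$, $|Q_i|\le b$, and $P_i\cap Q_i=\varnothing$ for all $i$. If $Q_i\cap P_{i'}\ne\varnothing$ whenever $i<i'$, then $m\le\binom{a+b}{a}$.*

Let $\Sigma_i$ consist of the members of $\Sigma$ that avoid $x_1,\dots,x_{i-1}$. Since $S_i$ is minimal, there is a *private set* $X_i\in\Sigma_i$ with $X_i\cap S_i=\{x_i\}$. Put $X_0=\varnothing$. Since $B_i$ hits $\Sigma_{i+1}$, we have
$$X_i\cap B_i=\varnothing\quad(0\le i\le p),\qquad B_i\cap X_{i'}\ne\varnothing\quad(0\le i<i'\le p).\tag{3}$$
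This holds for approximate agents as well.

Let $M=w_1=\lceil1/(1-\beta)\rceil\ge2$ be the first threshold. Let $J=\varphi(M)\ge1$ be the number of thresholds equal to $M$. For $d\ge3$, define
$$\lambda=\frac{J}{(d-1)!\,M^{d-1}},\qquad\Lambda=\frac1{(d-1)!}\sum_{j\ge1}\frac1{w_j^{\,d-1}}.$$

**Theorem 4.** *Let $d\ge3$. Every instance of $d$-hitting set satisfies*

*(i)* $\displaystyle\varrho\le1+\frac{2(1-\beta)}{\beta^2}\binom{\lfloor\mathrm{opt}/(\beta M)\rfloor+d-2}{d-2}$, *and*

*(ii)* $\varrho\le(\Lambda+o(1))\,\mathrm{opt}^{d-2}$, *where $d$ and $\beta$ are fixed and $\mathrm{opt}\to\infty$.*

*Proof.* Let $L=\mathrm{opt}/\beta$. Put $A_0=\varnothing$, and $A_i=X_i\setminus\{x_i\}$ for $i\ge1$.

**Claim 4.1.** *For every $d\ge2$, any two $w$-gaps $i<i'$ satisfy $B_i\cap A_{i'}\ne\varnothing$. Consequently,*
$$g(w)\le\binom{\lfloor L/w\rfloor+d-1}{d-1}.$$

By (3), $B_i$ meets $X_{i'}$. All elements of $B_i$ have weight at least $w$, whereas $\omega(x_{i'})<w$. So $B_i$ meets $A_{i'}$. Moreover, every $w$-gap $i$ satisfies $A_i\cap B_i=\varnothing$, $|A_i|\le d-1$, and $|B_i|\le L/w$, the last by Lemma 1. The claim now follows from Lemma 4.

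To prove (i), we combine the claim with Lemma 3 and the identity $\binom{n+d-1}{d-1}-1=\sum_{b=1}^n\binom{b+d-2}{d-2}$. This gives
$$\mathrm{cost}-\mathrm{opt}\le\sum_{b\ge1}\binom{b+d-2}{d-2}\cdot\big|\{j:w_j\le L/b\}\big|.$$
The last factor is at most $\gamma L/b$, and it vanishes for $b>L/M$. Also,
$$\frac1b\binom{b+d-2}{d-2}=\Big(\frac1{d-2}+\frac1b\Big)\binom{b+d-3}{d-3}\le2\binom{b+d-3}{d-3}.$$
Therefore
$$\mathrm{cost}-\mathrm{opt}\le2\gamma L\sum_{b=1}^{\lfloor L/M\rfloor}\binom{b+d-3}{d-3}\le2\gamma L\binom{\lfloor L/M\rfloor+d-2}{d-2}.$$
Dividing by $\mathrm{opt}$ proves (i).

To prove (ii), we show that plans costing much more than $\mathrm{opt}$ contribute only a lower-order term. Call an index $i\ge1$ *late* if $\Sigma_i$ has a hitting set with at most $\sqrt{\mathrm{opt}}$ elements. All other indices, including 0, are *early*. Let $L'=\mathrm{opt}+\gamma\sqrt{\mathrm{opt}}$, and note that $L'\le L$.

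**Claim 4.2.** *The number of early $w$-gaps is at most $\binom{\lfloor L'/w\rfloor+d-1}{d-1}$. The number of late $w$-gaps is at most $\sqrt{\mathrm{opt}}\,\big(1+\binom{\lfloor L/w\rfloor+d-2}{d-2}\big)$.*

Let $i\ge1$ be early. An optimal solution $R$ of $I_i$ has more than $\sqrt{\mathrm{opt}}$ elements, and weight at most $\mathrm{opt}$. Hence $\mu(R)\le\sqrt{\mathrm{opt}}$, and (1) gives $c(B_i)\le L'$. Also $c(B_0)\le L'$. The first assertion follows by applying Lemma 4 to the early $w$-gaps, as in Claim 4.1.

Next, suppose that late indices exist. Let $i_0$ be the first one, and let $Q$ be a hitting set of $\Sigma_{i_0}$ with $|Q|\le\sqrt{\mathrm{opt}}$. Assign to each late $w$-gap $i$ an element of $Q\cap X_i$. Fix $q\in Q$. At most one gap assigned $q$ has $x_i=q$. Every other such gap has $q\in A_i$, and hence $q\notin B_i$. By Claim 4.1, the pairs $(A_i\setminus\{q\},B_i)$ of these gaps satisfy the hypotheses of Lemma 4, with $a=d-2$ and $b=\lfloor L/w\rfloor$. Summing over $q$ proves the claim.

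For $w\le L$, Claim 4.2 yields
$$g(w)\le\frac{(L'/w)^{d-1}}{(d-1)!}+O\Big(\sqrt{\mathrm{opt}}\,(L/w)^{d-2}\Big),$$
with an implied constant depending only on $d$. For $w>L$, Claim 4.1 gives $g(w)\le1$. Since $w_j\ge j/\gamma$ and $d\ge3$,
$$\sum_{j:\,w_j\le L}w_j^{-(d-2)}\le\sum_{j\le\gamma L}\frac\gamma j=O(\log\mathrm{opt}).$$
By Lemma 3,
$$\mathrm{cost}\le\mathrm{opt}+\Lambda\,(L')^{d-1}+O\big(\mathrm{opt}^{d-3/2}\log\mathrm{opt}\big)=(\Lambda+o(1))\,\mathrm{opt}^{d-1},$$
which proves (ii). ∎

We now show that the exponent is tight, and that the coefficient is nearly so.

**Hitting set instance $I(k,m,r)$.** Let $d\ge2$ and $k\ge1$. Take a set $K$ of $k+d-1$ elements of weight $m$, and fix a $(d-1)$-subset $A^*$ of $K$. For every other $(d-1)$-subset $A$ of $K$, create $r$ new elements of weight 1, called the *pendants* of $A$. The family $\Sigma$ consists of all $d$-subsets of $K$, and all sets $A\cup\{v\}$ where $v$ is a pendant of $A$. Every member of $\Sigma$ has size exactly $d$.

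Every hitting set contains at least $k$ elements of $K$, and $K\setminus A^*$ is a hitting set. Thus $\mathrm{opt}=km$.

Suppose that only pendants have been selected so far. For a $(d-1)$-subset $A$ of $K$, let $r_A$ be the number of its unselected pendants, and let $R_A$ consist of $K\setminus A$ and these pendants. The set $R_A$ hits all remaining sets. Each $v\in R_A$ is its only element in $A\cup\{v\}$, so $R_A$ is a plan. Any other plan has at least $k+1$ elements of $K$. These already hit all of $\Sigma$, so such a plan contains no pendant.

An agent that begins by selecting all the pendants must still select $k$ elements of $K$. Its cost ratio is then at least
$$1+\frac r{km}\left(\binom{k+d-1}{d-1}-1\right).\tag{4}$$

**Theorem 5.** *For every $d\ge3$ and $\beta\in(0,1)$, there are instances of $d$-hitting set with arbitrarily large optimum for which $\varrho\ge(\lambda-o(1))\,\mathrm{opt}^{d-2}$. Moreover, $\lambda\le\Lambda<6\lambda$, and $\Lambda/\lambda\to1$ as $d\to\infty$ with $\beta$ fixed.*

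*Proof.* Consider $I(k,M,J)$ at a step where only pendants have been selected, and some pendant remains. A plan without pendants has score at least $kM+\gamma M$. If $r_A\ge1$, then $R_A$ has score
$$kM+r_A+\gamma\le kM+\gamma M,$$
because $r_A\le J\le\gamma(M-1)$. Hence some best plan contains a pendant, and the agent may select it. In this way, the agent selects all the pendants. With $k=\mathrm{opt}/M$, expression (4) equals $(\lambda+o(1))\,\mathrm{opt}^{d-2}$.

To compare the constants, write $\Lambda/\lambda=\frac1J\sum_j(M/w_j)^{d-1}$. Exactly $J$ terms equal 1, and the others decrease to 0 as $d$ grows. For every real $y\ge1$, at most $\gamma(y-1)$ thresholds are at most $y$. So
$$\sum_{j\ge1}\Big(\frac M{w_j}\Big)^2=\int_0^1\big|\{j:w_j\le M/\sqrt s\}\big|\,ds\le\gamma(2M-1)\le3\gamma(M-1)<3(J+1)\le6J.$$
This gives $1\le\Lambda/\lambda<6$ for all $d\ge3$. The limit follows by dominated convergence. ∎

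**Remark.** The lower bound $\Omega(\mathrm{opt}^{d-2})$ does not depend on ties. In $I(k,M+1,1)$, the comparison of scores is strict, so the agent selects all the pendants under every tie-breaking rule.

**The vertex cover problem.** For $d=2$, Claim 4.1 alone gives a logarithmic ratio. We obtain a constant by showing that all the plans of the agent, taken together, have small weight.

**Theorem 6.** *For 2-hitting set, $\varrho\le\min\{1+1/\beta,\ 1/\beta^2\}$. Already for vertex cover on trees, the supremum of $\varrho$ is at least $\max\{1/\beta,\ 1+1/\beta-3\beta\}$.*

*Proof.* Define
$$Z_i=S_i\setminus(B_0\cup S_1\cup\dots\cup S_{i-1}),\qquad T_i=\{h\in B_0\setminus S_i:\{h,z\}\in\Sigma_i\text{ for some }z\in Z_i\}.$$
Since $B_0$ is feasible, a member of $\Sigma_i$ containing some $z\in Z_i$ has the form $\{h,z\}$ with $h\in B_0$. Then $h\in S_i\setminus Z_i$ or $h\in T_i$. So $(S_i\setminus Z_i)\cup T_i$ is feasible for $I_i$, and Lemma 2 gives $c(Z_i)\le c(T_i)/\beta$. This inequality is trivial if $Z_i=\varnothing$.

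The sets $T_i$ are pairwise disjoint. Indeed, suppose that $h\in T_i\cap T_{i'}$ with $i<i'$. Then $\{h,z\}\in\Sigma_{i'}\subseteq\Sigma_i$ for some $z\in Z_{i'}$. As $h\notin S_i$, we have $z\in S_i$, which contradicts $z\in Z_{i'}$.

It follows that $U=B_0\cup S_1\cup\dots\cup S_p$ satisfies
$$c(U)=\mathrm{opt}+\sum_ic(Z_i)\le(1+1/\beta)\,\mathrm{opt}.$$
All selected elements lie in $U$, so $\varrho\le1+1/\beta$.

Now consider any $w$-gap $i$ other than the first. By Claim 4.1, $A_i=\{u_i\}$ for an element $u_i\in U$ of weight at least $w$. For two such gaps $i<i'$, we have $u_{i'}\in B_i$ and $u_i\notin B_i$, so these elements are distinct. Hence $g(w)-1\le|\{u\in U:\omega(u)\ge w\}|$. By Lemma 3,
$$\mathrm{cost}\le\mathrm{opt}+\sum_{u\in U}\varphi(\omega(u))\le\mathrm{opt}+\gamma\,c(U)\le\mathrm{opt}/\beta^2.$$

For the lower bounds, let $W$ be a large integer, and put $r=\lfloor W+\gamma(W-1)\rfloor$. Then $r+\gamma\le W+\gamma W$, and $r/W\to1/\beta$ as $W\to\infty$. On a star with a center of weight $W$ and $r$ leaves of weight 1, the agent may select all the leaves. This gives the bound $1/\beta$.

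For the other bound, we may assume that $\beta<1/3$ and $r>2W$. Let $k=\lfloor1/\beta\rfloor+1$. Take a root $z$ of weight $2W$, with children $h_1,\dots,h_k$ of weight $W$. Attach $r_t$ leaves of weight 1 to $h_t$, where $r_1=r-2W$, $r_2=r-W$, and $r_t=r$ for $t\ge3$. Clearly, $\mathrm{opt}\le kW$.

We claim that the agent may select the leaves of $h_1,\dots,h_k$, in this order. Suppose that it has done so for $h_1,\dots,h_{t-1}$, and that $s\ge1$ leaves of $h_t$ remain. The plan formed by these leaves and $z,h_{t+1},\dots,h_k$ has score
$$\sigma=(k-t+2)W+s+\gamma.$$
We compare it with all other plans.

- The only plan without $z$ is $\{h_1,\dots,h_k\}$. Its score $kW+\gamma W$ is at least $\sigma$, because $s\le r_t\le r+(t-3)W$.
- A plan with $z$ and no leaf has score at least $(k-t+3)W+\gamma W$. This is at least $\sigma$, because $s\le r$.
- A plan with $z$ and some leaf arises from $\{z,h_t,\dots,h_k\}$ by replacing one or more of the vertices $h_\ell$ by their unselected leaves. Since $r_\ell\ge\max\{s,W\}$ for $\ell>t$, replacing only $h_t$ is best.

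This proves the claim. Once all leaves are selected, the plan $\{h_1,\dots,h_k\}$ has biased cost $W+\beta(k-1)W\le2W=c_\beta(\{z\})$. So the agent may go on to select $h_1,\dots,h_k$. Then $\mathrm{cost}=kr-3W+kW$, and $\varrho\ge1+r/W-3/k$. Let $W\to\infty$, and use $k>1/\beta$. ∎

**Approximated evaluations.** An approximate agent need not satisfy (1), so Lemma 3 does not apply to it. The worst-case exponent then increases by exactly one.

**Theorem 7.** *Let $d\ge2$ and $\alpha\ge1$. Every instance of $d$-hitting set satisfies*
$$\varrho_\alpha\le\frac{\alpha}{\beta(d-1)}\binom{\lfloor\alpha\,\mathrm{opt}/\beta\rfloor+d-1}{d-1}.$$
*For $\alpha>1$, there are unit-weight instances with arbitrarily large optimum for which*
$$\varrho_\alpha\ge\Big(\frac{\alpha-1}{(d-1)!}-o(1)\Big)\mathrm{opt}^{d-1}.$$

*Proof.* Let $L=\alpha\,\mathrm{opt}/\beta$. For an integer $w\ge1$, let $N(w)$ be the number of steps $i$ with $\omega(x_i)\ge w$. At such a step, all elements of $S_i$ have weight at least $w$, so $|B_i|\le\lfloor L/w\rfloor-1$ by Lemma 1. By (3), Lemma 4 applies to the pairs $(X_i,B_i)$ of these steps, and gives
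$$N(w)\le\binom{\lfloor L/w\rfloor+d-1}{d}=\sum_{b=1}^{\lfloor L/w\rfloor}\binom{b+d-2}{d-1}.$$
Therefore
$$\mathrm{cost}=\sum_{w\ge1}N(w)\le\sum_{b=1}^{\lfloor L\rfloor}\frac Lb\binom{b+d-2}{d-1}=\frac L{d-1}\sum_{b=1}^{\lfloor L\rfloor}\binom{b+d-2}{d-2}\le\frac L{d-1}\binom{\lfloor L\rfloor+d-1}{d-1}.$$

For the lower bound, take $I(k,1,r)$ with $r=\lfloor(\alpha-1)k\rfloor$. As long as only pendants have been selected, the minimum score of a feasible set is $k+\gamma$. Every plan $R_A$ has score at most $k+r+\gamma\le\alpha(k+\gamma)$. The agent may therefore select all the pendants, and (4) with $k=\mathrm{opt}$ gives the result. ∎

## 5 Conclusion

For a procrastinating agent, $d$-set cover and vertex cover have constant cost ratios, whereas the ratio for $d$-hitting set grows as $\mathrm{opt}^{d-2}$. For maximization with overestimation, the order of the actions decides whether the ratio is bounded.

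Some constants remain undetermined. We do not know the exact leading coefficient for $d$-hitting set within the interval $[\lambda,\Lambda]$. The bounds for vertex cover and for $d$-set cover meet as $\beta\to0$, but a gap remains for fixed $\beta$.

Lemma 3 holds for every minimization problem, and reduces the analysis of the agent to counting gaps. It would be interesting to carry out this count for problems whose obstructions have unbounded size, such as feedback vertex set and minimum cut.
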